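# THE PRICE OF GENERALIZED SMOOTHNESS FOR LORA UNDER LOW-RANK ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adaptation (LoRA) minimizes $J(B,A)=F(BA)$. Recent work shows that its $O(\epsilon^{-4})$ and $O(\epsilon^{-8})$ stationarity rates survive under sub-quadratic generalized smoothness, $\|\nabla^2F\|_{\rm op}\le\ell(\|\nabla F\|)$. That analysis imposes the inequality on all matrices and measures the initial gap to the best full-rank update. We show that restricting either hypothesis to the matrices LoRA can represent destroys both rates whenever $\ell$ is unbounded.

For $\ell(u)=L_0+L_1u^\rho$ with $\rho<1$, the complexity becomes $\Theta(\epsilon^{-4-2\rho/(1-\rho)})$ with exact gradients and $\Theta(\epsilon^{-8-2\rho/(1-\rho)})$ with finite-variance gradients at constant confidence. It is $\exp(\Theta(\epsilon^{-2}))$ for $\rho=1$. For $\rho>1$ and small $\epsilon$, no finite worst-case bound exists. LoRA-GD and LoRA-SGD attain the upper bounds.

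The lower bounds hold at every rank, in high dimension, for all randomized first-order algorithms with bounded queries that seek a stationary point with loss at most $\epsilon$ above the initial loss. For rank-one LoRA-GD with any deterministic nonnegative adaptive stepsize rule, the exact-gradient bounds hold on $2\times2$ matrices without these restrictions.

## 1 INTRODUCTION

LoRA fine-tunes a pretrained model through a weight update $X=BA$ of rank at most $r$ (Hu et al., 2022). Since the factors can grow, the factorized objective $J$ need not be smooth even when the loss $F$ is. Anonymous (2027) nevertheless proved that LoRA-GD finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations and LoRA-SGD in $O(\epsilon^{-8})$, for every sub-quadratic $\ell$. Their matching lower bounds for stepsize policies use 1-smooth losses. In that theory, generalized smoothness affects only the constants.

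The argument has a step that LoRA itself cannot take. To bound $\|\nabla F(X)\|$, it moves from $X$ along the full weight gradient and compares the resulting decrease with $F(X)-\inf F$. This uses both smoothness and a lower bound on the loss at matrices of arbitrary rank. However, the experiments supporting the smoothness assumption are made along LoRA trajectories, and the decrease available to LoRA is the gap to $\inf J$. This leads to our question: *can either hypothesis be restricted to low-rank matrices, and at what cost?*

The obstacle is a *hidden gradient*. The component of $\nabla F$ normal to the low-rank matrices does not appear in $\nabla J$, but it raises the curvature that generalized smoothness permits. With gap $\Delta$, a slowly decreasing loss can force the update out to norm nearly $S=\Delta^2/(2\epsilon^2)$. Along the way, the hidden gradient can grow like the solution of $\Gamma'=\ell(\Gamma)$. We show that this differential equation governs the complexity.

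Our contributions are the following.

- **Tight bounds for LoRA-GD.** Under either restriction, the complexity is of order $\Gamma'(\Theta(S))\,\Delta^3\epsilon^{-4}$. The lower bound uses a rank-one $2\times2$ instance and covers every deterministic nonnegative adaptive stepsize rule.
- **Tight bounds for general algorithms.** Finite-variance noise multiplies this by $1+\sigma^2\Delta^2\epsilon^{-4}$. In the dimension-free model of Section 3, which bounds the queries and excludes trivial stationary points, no randomized first-order algorithm does better.
- **A sharp threshold.** In that model, the complexity is finite at every accuracy exactly when $\int^\infty du/\ell(u)=\infty$. For $(L_0,L_1)$-smoothness on rank-$r$ matrices, its logarithm is $(1+o(1))L_1\Delta^2/(2\epsilon^2)$.

## 2 RELATED WORK

**LoRA convergence theory.** For globally smooth losses, Mu & Klabjan (2025) proved convergence without bounded factors. Wang et al. (2026) obtained the $O(\epsilon^{-4})$ rate and polynomial stochastic rates. The closest work is Anonymous (2027), whose theorems use both global hypotheses and are consistent with ours. We borrow their slowly decreasing scalar loss, their interval-by-interval adversary, and the control of factor growth by cumulative descent, which also appears in Wang et al. (2026).

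**Optimization under generalized smoothness.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020), and general $\ell$ to Li et al. (2023). Without a rank constraint, suitable stepsizes retain the $O(\epsilon^{-2})$ rate for all $\rho\le2$ (Tyurin, 2025). Liang & Luo (2026) determined the unconstrained minimax complexity for $\rho=1$, which is polynomial. Exponential lower bounds are known for particular methods: constant-stepsize gradient descent at $\rho=2$ (Li et al., 2023) and untuned normalized methods (Hübler et al., 2024). Our bound at $\rho=1$ is exponential in $\epsilon^{-2}$ and applies to algorithms that know all problem parameters.

**Lower bounds for nonconvex stationarity.** We use the chain structure of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023), with random coordinates in place of their random rotations. The new ingredients are the hidden gradient, its extension to every rank, and an arrangement of two chains that prevents stationarity through unbalanced factors.

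## 3 PROBLEM SETUP

We write $\|\cdot\|$ for the Frobenius norm and $\mathcal M_k$ for the $m\times n$ matrices of rank at most $k$.

**LoRA objective and stationarity.** Let $F\in C^2(\mathbb R^{m\times n})$ and $V=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. Then $J(V)=F(BA)$ has gradients
$$\nabla_BJ=\nabla F(BA)A^\top,\qquad \nabla_AJ=B^\top\nabla F(BA).$$
Put $F_\star=\inf F$ and $J_\star=\inf J$. A pair $V$ is *$\epsilon$-stationary* if $\|\nabla J(V)\|\le\epsilon$. The pair $(0,0)$ is always stationary, so a lower bound for general algorithms needs a target that can exclude it.

**Definition 3.1** ($\epsilon$-solution). Given an initialization $V_0$, an *$\epsilon$-solution* is an $\epsilon$-stationary $V$ with $J(V)\le J(V_0)+\epsilon$.

**Low-rank assumptions.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. We call $F$ *$\ell$-smooth on a set* if every $X$ in that set satisfies
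$$\|\nabla^2F(X)\|_{\rm op}\le\ell(\|\nabla F(X)\|).\tag{1}$$
The derivatives are always taken in the full matrix space.

**Definition 3.2** (Function classes). Fix $\Delta>0$. Both classes below require $\|\nabla F(0)\|\le1$ and $F_\star>-\infty$. Each has an associated constant $\kappa$.

| Class | (1) holds on | Gap condition | $\kappa$ |
|---|---|---|---|
| $\mathcal F_{\rm gap}$ | all matrices | $F(0)-J_\star\le\Delta$ | $1/\sqrt2$ |
| $\mathcal F_{\rm rank}$ | $\mathcal M_r$ | $F(0)-F_\star\le\Delta$ | $1$ |

For sub-quadratic $\ell$, every member of $\mathcal F_{\rm gap}$ satisfies the assumptions that Anonymous (2027) place on $F$. Only the gap used to express the complexity differs.

**The curvature profile.** Let $\tau_\infty=\int_0^\infty du/\ell(u)$, and let $\Gamma:[0,\tau_\infty)\to[0,\infty)$ be the inverse of $u\mapsto\int_0^u dv/\ell(v)$. Define
$$\lambda(s)=\Gamma'(s)=\ell(\Gamma(s)),\qquad S=\frac{\Delta^2}{2\epsilon^2}.$$
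The condition $\tau_\infty=\infty$ is Osgood's criterion for $\Gamma$ not to blow up.

**Oracle and algorithms.** A query $(B,A)$ returns a conditionally unbiased estimate of the full matrix $\nabla F(BA)$ with conditional variance at most $\sigma^2$. If $\sigma=0$, it also returns $F(BA)$. An *$R$-bounded algorithm* chooses each query as an arbitrary measurable function of earlier answers and a random seed, subject to $\|BA\|\le R$. The individual factors are unrestricted.

Let $T_\epsilon$ be the least $T$ for which some algorithm, $R$-bounded for some finite $R$ independent of the dimension, has an $\epsilon$-solution among its first $T$ queries with probability at least $1/2$. This must hold in all dimensions, for all losses in the class, all admissible oracles, and all $V_0$ with $\|V_0\|\le3$ and $J(V_0)\le F(0)$.

## 4 LORA-GD UNDER LOW-RANK ASSUMPTIONS

LoRA-GD is the iteration $V_{t+1}=V_t-\eta_t\nabla J(V_t)$.

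### 4.1 Upper Bound

The upper bound allows both restrictions at once. Suppose that
$$F\text{ is }\ell\text{-smooth on }\mathcal M_r,\qquad J(V_0)-J_\star\le\Delta,\qquad\|\nabla F(0)\|\le G_0.\tag{2}$$
For $\theta\in(0,1/2]$, define
$$D_0=1+\|V_0\|,\quad D=\frac{D_0+1+\Delta/\epsilon}{(1-\theta)^2},\quad \tau=\Gamma^{-1}(G_0)+\frac{D^2}2,\quad\Lambda=3\tau\lambda(\tau)+\epsilon D.$$

**Theorem 4.1** (Convergence of LoRA-GD). *Suppose (2) holds and $\tau<\tau_\infty$. With $\eta=\theta/(3\Lambda)$, one of the first $\lceil D/(\eta\epsilon)\rceil$ iterates is an $\epsilon$-solution.*

When $\tau_\infty=\infty$ and $\epsilon\to0$, this is $O(\lambda(\tau)\Delta^3\epsilon^{-4})$ iterations, with $\tau=((1-\theta)^{-4}+o(1))S$.

*Proof sketch.* Before stationarity, each unit of distance traveled by the factors lowers the loss by nearly $\epsilon$. Hence $\|V_t\|\le D$. Integrating (1) along the ray from $0$ to $B_tA_t$, which lies in $\mathcal M_r$, bounds the curvature of $F$ by $\lambda(\tau)$. Appendix B has the details.

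In a fixed dimension, one extra rank in both hypotheses restores the original rate.

**Proposition 4.2** (One extra rank). *Suppose $\ell(u)=o(u^2)$, $F$ is $\ell$-smooth on $\mathcal M_{r+1}$, and $J(V_0)-\inf_{\mathcal M_{r+1}}F\le\Delta$. With a suitable constant stepsize, LoRA-GD finds an $\epsilon$-solution in $O(\epsilon^{-4})$ iterations. The implied constant depends only on $\ell$, $\Delta$, $\|V_0\|$ and $\min\{m,n\}$.*

### 4.2 Lower Bound

A *causal stepsize rule* chooses $\eta_t\in[0,\infty)$ deterministically from the iterates, loss values and full weight gradients observed so far. This is the class studied by Anonymous (2027), and it includes clipping and normalization.

**Theorem 4.3** (Lower bound on $2\times2$ matrices). *There is a universal $c>0$ with the following property. Fix either class, $\theta\in(0,1/20]$ and $\epsilon\le\epsilon_0(\theta,\Delta,\ell(0))$. Let*
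$$0\le s\le(1-10\theta)\kappa S,\qquad s<\tau_\infty.\tag{3}$$
*Take $m=n=2$, $r=1$, $B_0=0$ and $A_0=e_1^\top$. For every causal stepsize rule, some $F$ in the class satisfies*
$$\|\nabla J(V_t)\|>\epsilon\qquad\text{for all }0\le t<c\,\theta^3\lambda(s)\frac{\Delta^3}{\epsilon^4}.$$

*Proof sketch.* The singular $2\times2$ matrices form a cone $\{u=v\}$, where $u$ and $v$ are Euclidean norms on complementary planes. A function $\phi(u)-\phi(v)$ vanishes on this cone and so leaves $J$ unchanged. If $\phi'$ follows a rescaled version of $\Gamma$, this function satisfies (1) and has a large normal gradient far from the origin. A scalar loss leads the iterates there. We then place a narrow bump in the derivative at each iterate, at a cost of only $O(\epsilon^4/(\theta\Delta^2\lambda(s)))$ in loss. Appendix C gives the proof.

## 5 LORA-SGD AND GENERAL ALGORITHMS

LoRA-SGD replaces $\nabla F(B_tA_t)$ by the oracle's answer in both factor gradients.

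### 5.1 Stochastic Upper Bound

**Theorem 5.1** (Convergence of LoRA-SGD). *Suppose (2) holds and $\tau<\tau_\infty$. For $q\in(0,1)$, let*
$$\eta=\frac{\theta}{3\Lambda}\min\Big\{1,\frac{q\epsilon^2}{6D_0\sigma^2D^2}\Big\},\qquad T=\Big\lceil\frac D{\eta\epsilon}\Big\rceil.$$
*With probability at least $1-q$, one of the first $T$ iterates is an $\epsilon$-solution.*

### 5.2 Stochastic Lower Bound

**Theorem 5.2** (Lower bound for randomized algorithms). *Fix either class, and let $\theta,\epsilon,s$ be as in Theorem 4.3. Let $r\ge1$, $\sigma\ge0$, $R<\infty$, and*
$$T\le c\,\theta^3\lambda(s)\frac{\Delta^3}{\epsilon^4}\Big(1+\frac{\sigma^2\Delta^2}{\epsilon^4}\Big),$$
*where $c>0$ is universal. There are a dimension $m=n$ and a pair $V_0$ with $\|V_0\|=3$ such that, for every $R$-bounded algorithm, some loss in the class and some admissible oracle satisfy:*

1. *With probability at least $3/4$, every $\epsilon$-stationary pair among the first $T$ queries has $J>F(0)-\epsilon$.*
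2. *$J(V_0)\le F(0)-2\epsilon$. Hence, on the same event, none of these queries is an $\epsilon$-solution.*

The first conclusion applies to any initialization, including $B_0=0$: the algorithm finds no stationary adapter that improves on the pretrained loss by $\epsilon$. Also, the instance built for rank $k\ge r$ is hard at rank $r$, since factors can be padded with zeros. Thus the dependence on dimension in Proposition 4.2 cannot be removed.

*Proof sketch.* In high dimension, all of $\mathcal M_r$ lies close to a nearly flat hypersurface, whose normal direction carries the hidden gradient. Once this gradient is large, we switch on a chain in the first column of $X$ and then one in the first row. Rescaling the factors can shrink either factor gradient, but the chains keep the product of the two norms large. Appendix D gives the proof.

### 5.3 The Resulting Complexity

**Corollary 5.3.** *Fix $r,\Delta,\sigma$ and either class. Let $a=4$ if $\sigma=0$ and $a=8$ otherwise. Then $T_\epsilon<\infty$ for all $\epsilon>0$ if and only if $\tau_\infty=\infty$. Moreover, $T_\epsilon=O(\epsilon^{-a})$ if and only if $\ell$ is bounded. For $\ell(u)=L_0+L_1u^\rho$ with $L_0,L_1>0$, as $\epsilon\to0$:*

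| Growth | Complexity |
|---|---|
| $0\le\rho<1$ | $T_\epsilon=\Theta(\epsilon^{-a-2\rho/(1-\rho)})$ |
| $\rho=1$ | $(\kappa-o(1))\dfrac{L_1\Delta^2}{2\epsilon^2}\le\log T_\epsilon\le(1+o(1))\dfrac{L_1\Delta^2}{2\epsilon^2}$ |
| $\rho>1$ | $T_\epsilon=\infty$ for all sufficiently small $\epsilon$ |

*Proof.* Apply Theorems 5.1 and 5.2. Halting LoRA-SGD if it leaves $\|V\|\le D$ makes it $D^2/2$-bounded and, by Appendix B, preserves its guarantee.

We have $\lambda(s)\to\sup\ell$ as $s\uparrow\tau_\infty$. If $\tau_\infty<\infty$, then $\ell$ is unbounded and, for small $\epsilon$, every $s\in[0,\tau_\infty)$ satisfies (3). These observations give both equivalences and the last row. For $\rho<1$, we have $\lambda(s)=\Theta(s^{\rho/(1-\rho)})$. For $\rho=1$, we have $\lambda(s)=L_0e^{L_1s}$; let $\epsilon\to0$ and then $\theta\to0$. ∎

## 6 CONCLUSION

The known LoRA rates under generalized smoothness depend on how the loss behaves outside the adapter class. When either hypothesis is restricted to that class, the critical growth of $\ell$ is linear, and $(L_0,L_1)$-smoothness has an exponential worst-case cost. These statements concern uniform bounds over a class and do not assert divergence on a fixed loss. We leave open the factor $\sqrt2$ in the exponent for $\mathcal F_{\rm gap}$ and the case of general algorithms with unbounded queries.

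## A TECHNICAL TOOLS FOR THE LOWER BOUNDS

### A.1 Parameters and the scalar loss

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Let $c_0\ge2$ be the universal constant chosen in (10). Set
$$w=\theta S,\qquad x_j=(1-10\theta)S+jw\quad(1\le j\le4),\qquad\omega(z)=\chi(2-|z|/w),$$
$$\mu=\frac{\theta\lambda(s)}8,\quad\nu=\frac{4\epsilon^2}\Delta,\quad\beta=\frac{c_0\nu}\mu,\quad\alpha=\frac{\theta^2}{16},\quad K=\Big\lfloor\frac{\alpha\Delta}{c_0\nu\beta}\Big\rfloor.$$
Then $x_1\ge S/2\ge10w$. In Appendices A, C and D, constants in $O(\cdot)$ are universal. Since $\mu\ge\theta\ell(0)/8$, every smallness condition on $\epsilon$ below depends only on $\theta,\Delta,\ell(0)$. In particular, we assume $w\ge\max\{1,\beta\}$ and $K\ge1$, so
$$K\ge c\,\theta^3\lambda(s)\Delta^3\epsilon^{-4}.\tag{4}$$

Let $\delta=(1+\theta)\epsilon$ and
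$$h(x)=\begin{cases}\delta(2-e^{x-1/2}),&x\le1/2,\\ \delta/\sqrt{2x},&x\ge1/2,\end{cases}\qquad f(x)=-\int_0^xh(t)\,\chi\Big(\frac{x_4-t}w\Big)dt.$$
The function $f$ is $C^2$ and nonincreasing. It has $f'=-h$ on $(-\infty,x_3]$ and $|f'|,|f''|=O(\epsilon)$. Since $\int_0^xh=\delta(e^{-1/2}-1+\sqrt{2x})$ for $x\ge1/2$,
$$f(1/2)>-0.7\epsilon,\qquad f(9/2)<-2\epsilon,\qquad f\ge-\delta\sqrt{2x_4}\ge-(1-2\theta)\Delta.\tag{5}$$

### A.2 The hidden gradient

For $Y\in\mathbb R^{2\times2}$, let
$$\mathbf u=(Y_{11}+Y_{22},\,Y_{12}-Y_{21}),\qquad\mathbf v=(Y_{11}-Y_{22},\,Y_{12}+Y_{21}),$$
and put $u=\|\mathbf u\|$, $v=\|\mathbf v\|$ and $\zeta=(u-v)/2$. The map $Y\mapsto(\mathbf u,\mathbf v)$ is $\sqrt2$ times an isometry. Moreover,
$$u^2-v^2=4\det Y,\qquad (u+v)/2\ge Y_{11},\qquad|\zeta(\operatorname{diag}(x,z))|\le|z|.$$
Write $\tilde\ell(t)=\ell(\max\{t-1,0\})$ and $\mathcal A=\{Y:Y_{11}\ge x_1,\ |\zeta|\le2w\}$.

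**Lemma A.1** (Hidden gradient). *There is a lower-bounded $H\in C^2(\mathbb R^{2\times2})$ with bounded gradient and Hessian. It vanishes on singular matrices and near $0$, and its gradient at every diagonal matrix is diagonal. On a set $\Omega$,*
$$\|\nabla^2H\|_{\rm op}\le(1-\theta)\tilde\ell(\|\nabla H\|)+\theta\ell(0)/4,\tag{6}$$
*and on $\Omega\cap\mathcal A$ we have $\|\nabla H\|\ge1+\Gamma(s)$. If $\kappa=1/\sqrt2$, then $\Omega=\mathbb R^{2\times2}$. If $\kappa=1$, then $\Omega=\{|\zeta|\le z_0\}$ for some $z_0\in(0,1]$.*

*Proof.* **Profile.** Let $\tilde\Gamma$ be the inverse of $t\mapsto\int_0^t1/\tilde\ell$. Then $\tilde\Gamma(s+1/\ell(0))=1+\Gamma(s)$. By (3), $\kappa(1-\theta)x_1-s\ge9\kappa\theta^2S$. For small $\epsilon$ there is therefore a smooth $\pi$ with $0\le\pi'\le\kappa(1-\theta)$ that equals $0$ on $(-\infty,1]$ and $s+1/\ell(0)$ on $[x_1-1,\infty)$.

Put $\gamma=\kappa^{-1}\tilde\Gamma\circ\pi$. This function is $C^1$ and nondecreasing, and it equals $\bar\gamma=(1+\Gamma(s))/\kappa$ from $x_1-1$ onward. For $t>0$,
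$$\max\{\gamma'(t),\gamma(t)/t\}\le(1-\theta)\tilde\ell(\kappa\gamma(t)).\tag{7}$$
The bound on $\gamma'$ is the chain rule. Averaging it over $[0,t]$ gives the other bound.

**Construction.** For a large $M>x_1$, let $\phi(t)=\int_0^t\gamma$ and $Q(t)=\int_0^t\chi(t'/M-1)\,dt'$. Define
$$H=\tfrac12\big[\phi(u)-\phi(v)\big]+\tfrac12\bar\gamma\,Q\big(Q(v)-Q(u)\big).$$
The first term has the form of d'Alembert's solution of the wave equation. The second is a correction that makes $H$ bounded below. Indeed, $\phi(u)\ge\bar\gamma(u-x_1)$, $\phi(v)\le\bar\gamma v$ and $Q(Q(v)-Q(u))\ge v-u-4M$, so $2H\ge-\bar\gamma(x_1+4M)$.

Both $\phi$ and $Q$ vanish near zero, so $H\in C^2$ and $H=0$ near the origin. The correction vanishes when $|u-v|\le M$, so $H=0$ on singular matrices. Changing the signs of both off-diagonal entries preserves $H$, which gives the claim about diagonal matrices.

We have $\|\nabla H\|^2=2(H_u^2+H_v^2)$. The Hessian of the first term has eigenvalues
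$$\gamma'(u),\quad\gamma(u)/u,\quad-\gamma'(v),\quad-\gamma(v)/v,$$
with $\gamma(t)/t$ read as $0$ at $t=0$. Since $0\le Q'\le1$, $0\le Q''\le2/M$ and $Q'(t)/t\le1/M$, the correction has Hessian norm $O(\bar\gamma/M)$. In particular, the gradient and Hessian of $H$ are bounded.

**The case $\kappa=1/\sqrt2$.** If $u\le M$, then $Q'(u)=0$. Hence $H_u=\gamma(u)/2$ and $\|\nabla H\|\ge\kappa\gamma(u)$. By (7), the first two eigenvalues are at most $(1-\theta)\tilde\ell(\|\nabla H\|)$. If $u>M$, they are at most $\bar\gamma/M$. The same argument applies to $v$, so (6) holds for large $M$. On $\mathcal A$, the correction vanishes locally and $\max\{u,v\}\ge x_1$. Thus $\|\nabla H\|\ge\bar\gamma/\sqrt2=1+\Gamma(s)$.

**The case $\kappa=1$.** When $|\zeta|\le1$, the correction vanishes locally, and
$$\|\nabla H\|\ge\gamma(\min\{u,v\}),\qquad\|\nabla^2H\|_{\rm op}\le(1-\theta)\tilde\ell(\gamma(\max\{u,v\})).$$
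The function $\tilde\ell\circ\gamma$ is uniformly continuous, so (6) holds for small $z_0$. On $\Omega\cap\mathcal A$, both $u$ and $v$ are at least $x_1-1$. Thus $\|\nabla H\|=\bar\gamma=1+\Gamma(s)$. ∎

### A.3 Membership in the function classes

**Lemma A.2** (Smoothness criterion). *A function $F$ satisfies (1) at $X$ if, for some $Y\in\Omega$,*
$$\|\nabla F(X)\|\ge\|\nabla H(Y)\|-1,\qquad\|\nabla^2F(X)\|_{\rm op}\le\|\nabla^2H(Y)\|_{\rm op}+\frac{\theta\ell(0)}2+2\mu\mathbf 1_{\mathcal A}(Y).$$

*Proof.* Put $L=\ell(\|\nabla F(X)\|)$. Then $L\ge\tilde\ell(\|\nabla H(Y)\|)\ge\ell(0)$. If $Y\in\mathcal A$, then also $L\ge\lambda(s)=8\mu/\theta$. By (6), the Hessian norm is at most $(1-\theta+\theta/4+\theta/2+\theta/4)L=L$. ∎

**Truncation.** Both constructions below have $F(0)=0$ and $F\ge-(1-\theta)\Delta$ on $\mathcal M_r$. For $\mathcal F_{\rm rank}$, we finish by composing $F$ with a smooth function that is at least $-\Delta$ everywhere and is the identity on $[-(1-\theta/2)\Delta,\infty)$. This gives $F(0)-F_\star\le\Delta$ and changes nothing in a neighborhood of $\mathcal M_r$. No truncation is used for $\mathcal F_{\rm gap}$.

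## B PROOF OF THE UPPER BOUNDS

### B.1 Proof of Theorems 4.1 and 5.1

Theorem 4.1 is the case $\sigma=0$, in which the three events below hold surely.

**Curvature on a ball.** We use the Bihari comparison argument. For $X\in\mathcal M_r$ of unit norm, let $U(t)=G_0+\int_0^t\ell(\|\nabla F(t'X)\|)\,dt'$. By (1), $\|\nabla F(tX)\|\le U(t)$. Hence $U'\le\ell(U)$ and $\Gamma^{-1}(U(t))\le\Gamma^{-1}(G_0)+t$.

If $\|V\|\le D$, then $\|BA\|\le D^2/2$. It follows that $\|\nabla F(BA)\|\le\Gamma(\tau)\le\tau\lambda(\tau)$ and $\|\nabla^2F(BA)\|_{\rm op}\le\lambda(\tau)$. The second derivative of $J$ in direction $(\dot B,\dot A)$ is $\nabla^2F[\dot X,\dot X]+2\langle\nabla F,\dot B\dot A\rangle$, where $\dot X=\dot BA+B\dot A$. Therefore
$$\|\nabla^2J(V)\|_{\rm op}\le\|V\|^2\|\nabla^2F(BA)\|_{\rm op}+\|\nabla F(BA)\|.\tag{8}$$
On the ball this is at most $\Lambda$. Since $\nabla J(0)=0$, we also have $\|\nabla J\|\le\Lambda D$ there.

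**Probability estimates.** Let $p_t=\nabla J(V_t)$, let $E_t$ be the weight-gradient error, and put
$$Z_t=\mathbf 1_{\{\|V_t\|\le D\}}(E_tA_t^\top,B_t^\top E_t),\qquad W_k=\eta\sum_{t<k}\|p_t\|^2.$$
The $Z_t$ are martingale differences with conditional second moments at most $\sigma^2D^2$. The parameters satisfy
$$\eta T\le2D/\epsilon,\qquad\Lambda\ge\epsilon D,\qquad\eta\sigma^2D^2\le\frac{\theta q\epsilon^2}{18D_0\Lambda}.$$
Each of the following events fails with probability at most $q/3$.

1. $\Lambda\eta^2D\sum_{t<T}\|E_t\|^2\le\theta\epsilon/(3D_0)$. This follows from Markov's inequality.
2. $\max_{k\le T}\|\eta\sum_{t<k}Z_t\|\le1$. Doob's inequality bounds the failure probability by $\eta^2T\sigma^2D^2\le q/9$.
3. $-\eta\sum_{t<k}\langle p_t,Z_t\rangle\le\epsilon/2+\theta W_k/3$ for all $k$.

For the third event we use the inequality of Dubins & Savage (1965). If $Y_t$ are martingale differences with conditional variances $v_t$, then for $a,b>0$,
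$$\mathbb P\Big(\exists k:\sum_{t<k}Y_t\ge b+a\sum_{t<k}v_t\Big)\le\frac1{1+ab}.$$
Here $v_t\le\eta^2\sigma^2D^2\|p_t\|^2$. Taking $a=\theta/(3\eta\sigma^2D^2)$ and $b=\epsilon/2$ gives failure probability at most $q\epsilon/(3\Lambda)\le q/3$.

**Descent.** Work on all three events. We claim that if $k\le T$ and $\|p_t\|>\epsilon$ for all $t<k$, then
$$\|V_k\|\le D,\qquad J(V_k)\le J(V_0)+\epsilon-(1-\theta)W_k.\tag{9}$$
This holds for $k=0$. Assume it for all smaller indices. Since $\|p_t\|\le\|p_t\|^2/\epsilon$, event 2 gives $\|V_t\|\le D_0+W_t/\epsilon$ for $t\le k$. The induction hypothesis gives $W_{k-1}\le(\Delta+\epsilon)/(1-\theta)$, so
$$\|V_k\|\le D_0+\frac{W_{k-1}}\epsilon+\eta\|p_{k-1}\|\le D_0+\frac{1+\Delta/\epsilon}{1-\theta}+\theta D\le D.$$
All steps so far lie in the ball. Summing the descent inequality gives
$$J(V_k)\le J(V_0)-(1-\Lambda\eta)W_k-\eta\sum_{t<k}\langle p_t,Z_t\rangle+\Lambda\eta^2\sum_{t<k}\|Z_t\|^2.$$
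Because $\|Z_t\|^2\le D(D_0+W_k/\epsilon)\|E_t\|^2$, event 1 bounds the last term by $\theta(\epsilon+W_k)/3$. Event 3 and $\Lambda\eta\le\theta/3$ now prove (9).

If no iterate before $T$ were $\epsilon$-stationary, then $W_T>\eta T\epsilon^2\ge D\epsilon>(\Delta+\epsilon)/(1-\theta)$. By (9), this would force $J(V_T)<J_\star$. So such an iterate exists, and (9) shows that the first one is an $\epsilon$-solution. ∎

### B.2 Proof of Proposition 4.2

We run the gradient-bound argument of Li et al. (2023) in a rank-one direction. Let $X\in\mathcal M_r$ satisfy $F(X)\le J(V_0)$, and suppose $G=\|\nabla F(X)\|>0$. The top singular value of $\nabla F(X)$ is some $g\ge G/\sqrt{\min\{m,n\}}$.

Move from $X$ a distance $g/\ell(2G)$ against the corresponding rank-one matrix. The segment lies in $\mathcal M_{r+1}$. The gradient norm grows at rate at most $\ell(2G)$ until it reaches $2G$, so it stays at most $2G$. The loss therefore falls by at least $g^2/(2\ell(2G))$. Hence
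$$G\le\bar G:=\sup\{u:u^2\le2\min\{m,n\}\Delta\,\ell(2u)\}<\infty.$$

On the closed set $\mathcal E=\{V:J(V)+\frac\epsilon2\|V-V_0\|\le J(V_0)\}$, inequality (8) gives
$$\|\nabla^2J\|_{\rm op}\le\Lambda':=\bar G+\ell(\bar G)(\|V_0\|+2\Delta/\epsilon)^2.$$
Take $\eta=1/(2\Lambda')$, and let $V\in\mathcal E$ have gradient $p$ with $\|p\|>\epsilon$. As long as $t\le\eta$ and the segment from $V$ to $V-tp$ lies in $\mathcal E$,
$$\tfrac d{dt}J(V-tp)\le-\|p\|^2/2<-\epsilon\|p\|/2.$$
By continuity, this strict inequality prevents the segment from leaving $\mathcal E$. Each step before stationarity thus stays in $\mathcal E$ and lowers $J$ by more than $\eta\epsilon^2/2$. There are at most $4\Lambda'\Delta/\epsilon^2$ such steps. ∎

## C PROOF OF THE LORA-GD LOWER BOUND

With $x=X_{11}$, we construct
$$F(X)=H(X)+f(x)+\omega(\zeta(X))f_1(x),\qquad f_1(x)=-\int_0^x\varphi,$$
where $\varphi\ge0$ is chosen against the stepsize rule.

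**The trajectory.** On $\mathcal M_1$, we have $H=0$ and $\zeta=0$, so $J=f(x)+f_1(x)$. Hence $B_t=b_te_1$ and $A_t=a_te_1^\top$. Writing $\xi_t=a_tb_t$ and $g_t=\varphi(\xi_t)-f'(\xi_t)\ge0$, the updates are
$$a_{t+1}=a_t+\eta_tg_tb_t,\qquad b_{t+1}=b_t+\eta_tg_ta_t.$$
Thus $a_t\ge1$, $b_t\ge0$, and $\xi_t$ is nondecreasing. At $X_t=B_tA_t$, the rule sees the value $f(\xi_t)+f_1(\xi_t)$ and the gradient $\nabla H(X_t)-g_te_1e_1^\top$. Both depend on $\varphi$ only through its restriction to $(-\infty,\xi_t]$. We may therefore define $\varphi$ from left to right while the rule runs.

Let $\varphi_0(t)=\nu\chi(1-t/\beta)$. Set $\varphi(x)=\varphi_0(x_3-x)$ for $x\le x_3$, and call $x_3$ the first knot. Whenever $\xi_t$, with $t<K$, exceeds the last knot $\xi$, make $\xi_t$ a knot. On $[\xi,\xi_t]$, define
$$\varphi(x)=\begin{cases}\nu,&\xi_t-\xi\le2\beta,\\ \varphi_0(x-\xi)+\varphi_0(\xi_t-x),&\text{otherwise}.\end{cases}$$
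To the right of the final knot $\xi$, set $\varphi(x)=\varphi_0(x-\xi)$.

The result is smooth and equals $\nu$ at every knot. It satisfies $0\le\varphi\le\nu$ and $|\varphi'|\le2\nu/\beta\le\mu$. There are at most $K$ knots, so $\int\varphi\le2\nu\beta K\le\alpha\Delta$. No earlier answer has been changed, so the deterministic rule follows the same trajectory on the completed function.

**Nonstationarity.** For $t<K$,
$$\|\nabla J(V_t)\|=g_t\sqrt{a_t^2+b_t^2}\ge g_t\sqrt{\max\{1,2\xi_t\}}.$$
If $\xi_t\le x_3$, this is at least $\delta>\epsilon$. Otherwise $\xi_t$ is a knot, and it is at least $\nu\sqrt S=2\sqrt2\,\epsilon$.

**Class membership.** The term $\omega(\zeta)f_1(x)$ is supported in $\mathcal A$. There $\min\{u,v\}\ge x_1-2w\ge w$, so $\zeta$ is smooth, $\|\nabla\zeta\|=1$ and $\|\nabla^2\zeta\|_{\rm op}\le1/w$. This term is therefore $C^2$. Its gradient has norm at most $\nu+O(\Delta/w)$, and for small $\epsilon$ its Hessian has norm at most
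$$\mu+O(\nu/w+\Delta/w^2)\le2\mu.$$
Together with $|f'|,|f''|=O(\epsilon)$, this verifies Lemma A.2 with $Y=X$ at every $X\in\Omega$. Note that $\Omega\supseteq\mathcal M_1$.

Finally, $F$ is bounded below, $F(0)=0$ and $\|\nabla F(0)\|\le2\delta\le1$. By (5), $J\ge-(1-\theta)\Delta$. After truncation in the case of $\mathcal F_{\rm rank}$, the loss lies in the required class. Inequality (4) proves Theorem 4.3. ∎

## D PROOF OF THE LOWER BOUND FOR GENERAL ALGORITHMS

### D.1 A normal coordinate for every rank

**Lemma D.1.** *For $d\ge r$, there is a smooth $z:\mathbb R^{d\times d}\to\mathbb R$ with $z(0)=0$ and $|z|\le3r/\sqrt d$ on matrices of rank at most $r$. At every matrix,*
$$\big|\|\nabla z\|-1\big|\le2\sqrt{r/d},\qquad\|\nabla^2z\|_{\rm op}\le2/\sqrt d.$$

*Proof.* Let $\mathcal P=\{P=P^\top:0\preceq P\preceq I,\ \operatorname{tr}P\le r\}$, whose elements satisfy $\|P\|^2\le r$. By Ky Fan's principle, $U_0(Z)=\max_{P\in\mathcal P}\langle P,Z\rangle$ is the sum of the positive parts of the $r$ largest eigenvalues of $(Z+Z^\top)/2$.

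If $\operatorname{rank}Z\le r$, the associated quadratic form vanishes on $\ker Z$, which has codimension at most $r$. It therefore has at most $r$ positive and at most $r$ negative eigenvalues. Hence $U_0(Z)-U_0(-Z)=\operatorname{tr}Z$.

The Moreau envelope $U_1(Z)=\max_{P\in\mathcal P}\{\langle P,Z\rangle-\|P\|^2/2\}$ lies in $[U_0-r/2,U_0]$. Its gradient is the projection onto $\mathcal P$, which is 1-Lipschitz and has norm at most $\sqrt r$. Convolve $U_1$ with a smooth probability density supported in the unit ball. The result $U_2$ has the same derivative bounds, and $|U_2-U_1|\le\sqrt r$. Take
$$z(Z)=\frac{\operatorname{tr}Z-U_2(Z)+U_2(-Z)}{\sqrt d}.\qquad∎$$

### D.2 The hard objective

**The chain.** Let $\Psi(t)=\chi(2t-1)$, $\Phi(t)=2+\arctan t$ and $\psi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b)$. For $y\in\mathbb R^K$, with $y_0=\beta$, define
$$C(y)=\nu\beta\sum_{j=1}^K\psi(y_{j-1}/\beta,\,y_j/\beta).$$
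The function $\psi$, its first two derivatives, $a\psi_a$ and $b\psi_b$ are bounded, and $\nabla^2C$ is tridiagonal. For a universal $c_0\ge2$, it follows that
$$\begin{gathered}|C|,\ |\langle y,\nabla C\rangle|\le c_0\nu\beta K\le\alpha\Delta,\\ \|\nabla C\|\le c_0\nu\sqrt K\le\sqrt{\mu\Delta},\qquad\|\nabla^2C\|_{\rm op}\le c_0\nu/\beta=\mu.\end{gathered}\tag{10}$$
Both partial derivatives of $\psi$ are nonpositive, and $\psi_b\le-1/2$ when $|a|\ge1>|b|$. Considering the first $j$ with $|y_j|<\beta$ gives
$$|y_K|<\beta\quad\Longrightarrow\quad\|\nabla C(y)\|\ge\nu/2.\tag{11}$$

**The embedding.** Let $\chi_j(x)=\chi((x-x_j)/w)$ and
$$\Xi(x,z,y,y')=H(\operatorname{diag}(x,z))+f(x)+\omega(z)\big[\chi_1(x)C(y)+\chi_2(x)C(y')\big].$$
This function is bounded below and has bounded first and second derivatives. From now on it is fixed, and $o(1)$ denotes a quantity that tends to zero uniformly as $d\to\infty$.

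Take $m=n=1+(K+1)d$, and split $\{2,\dots,m\}$ into blocks $I_0,\dots,I_K$ of size $d$. For $1\le j\le K$, choose $i_j\in I_j$ independently and uniformly. Define $F(X)=\Xi(x,z,y,y')$, where
$$x=X_{11},\qquad z=z(X_{I_0\times I_0}),\qquad y_j=X_{i_j1},\qquad y'_j=X_{1i_j}.$$

**Class membership.** These variables use disjoint entries of $X$. By Lemma D.1,
$$\|\nabla F\|=\|\nabla\Xi\|+o(1),\qquad\|\nabla^2F\|_{\rm op}\le\|\nabla^2\Xi\|_{\rm op}+o(1).$$
Put $Y=\operatorname{diag}(x,z)$. Since $\nabla H(Y)$ is diagonal, the $(x,z)$ derivatives alone give $\|\nabla\Xi\|\ge\|\nabla H(Y)\|-O(\epsilon+\Delta/w)$. The term containing the chains is supported where $Y\in\mathcal A$. By (10), its Hessian has norm at most
$$\mu+O(\sqrt{\mu\Delta}/w+\Delta/w^2)\le2\mu.$$
For small $\epsilon$ and large $d$, Lemma A.2 gives (1) whenever $Y\in\Omega$. This covers all $X$ if $\kappa=1/\sqrt2$. It covers $\mathcal M_r$ if $\kappa=1$, because $z=o(1)$ there.

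On $\mathcal M_r$, the factor $\omega(z)$ equals one locally. Both $H(Y)$ and its $x$-derivative are $o(1)$, because they vanish at $z=0$ and $H$ has bounded derivatives. By (5) and (10),
$$J\ge-(1-2\theta+2\alpha)\Delta-o(1)\ge-(1-\theta)\Delta.$$
Also, $F(0)=0$ and $\|\nabla F(0)\|\le1$. After truncation in the case of $\mathcal F_{\rm rank}$, the loss lies in the required class.

Let $V_0$ have $(1,1)$ entry $3/\sqrt2$ in both factors and zeros elsewhere. Then $\|V_0\|=3$ and $J(V_0)=f(9/2)<-2\epsilon$. This gives the inequality in conclusion 2.

### D.3 Nonstationarity for every factorization

**Lemma D.2.** *For large $d$, every pair $V$ with $J(V)\le-\epsilon$ and $|y_K|,|y'_K|<\beta$ satisfies $\|\nabla J(V)\|>\epsilon$.*

*Proof.* If $x<1/2$, then $J\ge f(1/2)-o(1)>-\epsilon$. So $x\ge1/2$.

Let $a$ be the first column of $A$ and $b$ the first row of $B$, so that $x=\langle a,b\rangle$. Write $g_x,g_y,g_{y'}$ for the partial gradients of $\Xi$, and put $\Pi=xg_x+\langle y,g_y\rangle$. Row $i_j$ of $\nabla_BJ$ is $(g_y)_j$ times $a$, and column $i_j$ of $\nabla_AJ$ is $(g_{y'})_j$ times $b$. Furthermore, $a^\top(\nabla_AJ)e_1=(Xe_1)^\top\nabla F(X)e_1=\Pi$. Hence
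$$\|\nabla_BJ\|\ge\|g_y\|\|a\|,\qquad\|\nabla_AJ\|\ge\max\Big\{\|g_{y'}\|\|b\|,\ \frac{|\Pi|}{\|a\|}\Big\}.\tag{12}$$
If $x\le x_2$, then $g_{y'}=0$. In that case the first row of $\nabla_BJ$ also gives $\|\nabla_BJ\|\ge|g_x|\|a\|$.

Suppose $1/2\le x\le x_3$. At most one of $\chi_1'$ and $\chi_2'$ is nonzero, so
$$|g_x+h(x)|\le\frac{2\alpha\Delta}w+o(1)=\frac{\theta\epsilon^2}{4\Delta}+o(1)\le\frac\theta2\cdot\frac\epsilon{\sqrt{2x}},$$
where the last step uses $x\le S$. The term $\langle y,g_y\rangle$ vanishes for $x\le x_1$. For $x\ge x_1$, it has size at most $\alpha\Delta\le\theta\Delta/6$, while $\epsilon\sqrt{x/2}\ge\Delta/3$. Therefore
$$-g_x\ge\Big(1+\frac\theta2\Big)\frac\epsilon{\sqrt{2x}},\qquad-\Pi\ge\epsilon\sqrt{x/2}.\tag{13}$$

Now combine (11)–(13) with $\|\nabla J\|^2\ge2\|\nabla_BJ\|\|\nabla_AJ\|$.

- If $1/2\le x\le x_2$, then $\|\nabla J\|^2\ge2|g_x||\Pi|>\epsilon^2$.
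- If $x_2\le x\le x_3$, then $\chi_1=1$, so $\|\nabla J\|^2\ge2\|g_y\||\Pi|\ge\nu\Delta/3>\epsilon^2$.
- If $x\ge x_3$, then $\chi_1=\chi_2=1$, so $\|\nabla J\|^2\ge2(\nu/2)^2x\ge\nu^2S/4=2\epsilon^2$. ∎

### D.4 The oracle and the proof of Theorem 5.2

**The oracle.** Let $F^{(j)}$ be obtained from the formula for $F$ by replacing $y_i$ and $y'_i$ with zero for all $i>j$. It depends only on $i_1,\dots,i_j$, and $F^{(j)}=F$ near $\mathcal M_r$ for $j\ge K$.

For a query $X\in\mathcal M_r$, let $k=k(X)$ be the largest $j\ge1$ with $\max\{|y_j|,|y'_j|\}>\beta/2$, or zero if there is none. Since $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$, the functions $F$ and $F^{(k+1)}$ have the same value and gradient at $X$. Only link $k+1$ of each chain contributes to $\nabla F^{(k+1)}(X)-\nabla F^{(k)}(X)$. This difference therefore has norm $O(\nu+\nu\beta/w)\le c_1\nu$, with $c_1$ universal.

Put $p=(1+\sigma^2/(c_1\nu)^2)^{-1}$. At query $t$, draw an independent $\xi_t\sim\operatorname{Bernoulli}(p)$ and return
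$$\nabla F^{(k)}(X)+\frac{\xi_t}p\Big(\nabla F^{(k+1)}(X)-\nabla F^{(k)}(X)\Big).\tag{14}$$
This estimate is unbiased and has variance at most $(1/p-1)c_1^2\nu^2=\sigma^2$. If $\sigma=0$, then $p=1$, and we also return the exact value $F^{(k+1)}(X)$.

**Progress of the algorithm.** Let $N_t=\sum_{t'<t}\xi_{t'}$. Consider a simulated run in which the index $k$ at query $t$ is computed using only $j\le N_t$. Fix the algorithm's seed and all the $\xi_t$. By (14) and induction, the simulated query $X_t$ depends only on those $i_j$ with $j\le N_t$. The remaining indices are independent of it and uniform.

Since $\|X_t\|\le R$, at most $4R^2/\beta^2$ entries of $X_t$ exceed $\beta/2$ in absolute value. A union bound in the simulated run gives
$$\mathbb P\big(k(X_t)>N_t\text{ for some }t<T\big)\le\frac{4TR^2}{\beta^2d}\le\frac18$$
for large $d$. Outside this event, the simulated answers are the true answers, so the two runs coincide.

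By (4) and the definition of $p$, the bound on $T$ in the theorem implies $T\le K/(8p)$ when $c$ is small enough. Markov's inequality then gives $\mathbb P(N_T\ge K)\le1/8$. Thus, with probability at least $3/4$, all of the first $T$ queries have $k(X_t)<K$. By Lemma D.2, each $\epsilon$-stationary pair among them has $J>-\epsilon=F(0)-\epsilon$.

This probability is an average over $(i_1,\dots,i_K)$, so some fixed choice of indices also achieves at least $3/4$. This proves conclusion 1 and completes the proof. ∎
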